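# Between Convex and Non-Convex: The Price of Negative Curvature in Online Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For Lipschitz losses on the unit ball of $\mathbb R^d$ and $T\ge d$ rounds, the minimax regret is of order $\sqrt T$ if the losses are convex and $\sqrt{dT}$ if they are arbitrary. We determine how the dimension enters in between. Suppose the $t$-th loss becomes convex after adding $\frac12x^\top A_tx$, where $A_t\succeq0$ is unknown and may change in every round. We show that regret
$$O\Big(\sqrt{\big(T+\textstyle\sum_t\operatorname{tr}A_t\big)\log(2\min\{d,T\})}\Big)$$
against the global optimum is achievable, and that this rate is optimal, including the logarithm. Losses with a few directions of bounded negative curvature are therefore almost as easy as convex losses, in any dimension. The algorithm behind this bound is not computationally efficient. For $\lambda$-weakly convex losses we also give an oracle-efficient perturbed-leader algorithm with regret $O(\sqrt T+\min\{\lambda T,\sqrt{\lambda dT}\})$. It is optimal for all $d$, $T$ and $\lambda\le1$, and it adapts to cumulative strong convexity.

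## 1 Introduction

Positive curvature is well understood in online optimization. Convex Lipschitz losses admit regret $O(\sqrt T)$, strongly convex ones admit $O(\log T)$, and one algorithm attains the rates in between (Zinkevich, 2003; Bartlett et al., 2007). None of these bounds involves the dimension $d$. Charikar, Pabbaraju and Tewari (2026) carried this interpolation over to non-convex losses, by tuning the noise of Follow-the-Perturbed-Leader (FTPL) to the curvature of the cumulative loss.

Their scale of curvature stops at zero. Without cumulative strong convexity, nearly convex losses and arbitrary losses receive the same guarantee, which grows polynomially in $d$. Yet the composite losses that motivate their work are far from arbitrary. Robust regression with Tukey's biweight and a convex regularizer has losses
$$f_t(x)=\psi_t(\langle a_t,x\rangle)+h_t(x),\qquad \psi_t''\ge-1,\quad h_t\text{ convex},$$
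so each loss can be convexified along a single direction. Both usual routes to a dimension-free bound fail for this class. Gradient descent can stall at a local minimum, and uniform convergence already fails for the convex terms $h_t$ (Shalev-Shwartz et al., 2010; Feldman, 2016). We therefore ask:

> *How much regret does a given amount of negative curvature cost?*

We show that the cost is governed by the trace of the negative curvature.

- **A dimension-free bound.** If $f_t+\frac12x^\top A_tx$ is convex, regret $O(\sqrt{(T+\sum_t\operatorname{tr}A_t)\log T})$ is achievable without knowing the $A_t$ (Theorem 3). This is our main result. For the losses above, with $\|a_t\|\le1$, it gives $O(\sqrt{T\log T})$ in every dimension.

- **An optimal oracle-efficient algorithm for weakly convex losses.** For $A_t=\lambda I$, a variant of FTPL has regret $O(\sqrt T+\min\{\lambda T,\sqrt{\lambda dT}\})$ (Theorem 1). The best earlier bound we know of is $O(\min\{\sqrt T+\lambda T,\sqrt{dT}\})$, which can be larger by a factor of order $\sqrt d$. Our algorithm also has logarithmic regret when cumulative curvature grows linearly.

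- **Matching lower bounds.** Both rates are tight up to universal constants (Theorem 4). As a consequence, we find the minimax regret for every fixed matrix $0\preceq A\preceq I$ up to one logarithm. We also show that the curvature bound is essential: if $\psi_t$ is merely Lipschitz, the dimension-free rate becomes $\tilde\Theta(T^{2/3})$.

## 2 Related Works

**Online Non-Convex Optimization.** Agarwal et al. (2019) and Suggala and Netrapalli (2020) showed that FTPL with an offline oracle learns arbitrary Lipschitz losses. With Gaussian noise its regret is $O(\sqrt{dT})$ in Euclidean geometry (Hazan, Theorem 14.2). Gradient descent on convexified losses gives $O(\sqrt T+\lambda T)$. The lower bound of Charikar et al. (2026) uses one-dimensional convex losses, so it does not measure the cost of non-convexity. Dimension-free bounds are known for ridge losses with no convex term, through sequential Rademacher complexity (Rakhlin et al., 2015). Another line of work assumes that one fixed reparameterization makes all losses convex (Barakat et al., 2026).

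**Localization and Information.** Observing a random point through Gaussian noise splits its law into pieces of small average covariance, at a small cost in information. This is Eldan's (2013) stochastic localization, in the form given by El Alaoui and Montanari (2022). Lugosi and Neu (2022) used a Gaussian-smoothed relative entropy as a regularizer, and Asadi et al. (2018) chained mutual information across scales. Section 4 builds on these ideas.

**Small Losses and Abstention.** Lemma 7 is a one-sided, non-convex version of the privacy argument for objective perturbation (Chaudhuri et al., 2011). Abernethy et al. (2019) used that argument to obtain small-loss bounds for smooth convex losses, and Sakaue (2026) gives optimal small-loss bounds for general convex losses. Paying for instability with an occasional cheaper action also underlies prediction with abstention (Neu and Zhivotovskiy, 2020). Our tuning rule follows Adaptive Hedge (van Erven et al., 2011).

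## 3 Centered FTPL

**Problem Setup.** Unmarked norms are Euclidean. The domain $\mathcal X$ is a compact convex subset of the unit ball of $\mathbb R^d$ with nonempty interior. In round $t\le T$ the learner plays $x_t\in\mathcal X$ and then observes a $1$-Lipschitz loss $f_t:\mathcal X\to\mathbb R$. With $F_t=\sum_{s\le t}f_s$, the regret is
$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(x_t)-\min_{\mathcal X}F_T .$$
Other radii and Lipschitz constants follow by rescaling. We state our bounds for fixed loss sequences. They extend to adaptive adversaries in the usual way, because the conditional law of $x_t$ depends only on past losses. The letters $c,C$ denote positive universal constants that may change from line to line.

**Curvature.** For $A\succeq0$ write $\|x\|_A^2=x^\top Ax$. We call $f$ *$A$-convex* if $f+\frac12\|\cdot\|_A^2$ is convex, and *$\lambda$-weakly convex* if it is $\lambda I$-convex. A $1$-Lipschitz $A$-convex function has a Borel subgradient map $g$ with $\|g\|\le1$ and
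$$f(x)\ge f(z)+\langle g(z),x-z\rangle-\tfrac12\|x-z\|_A^2\qquad(x,z\in\mathcal X).\tag{1}$$
At boundary points one takes limits of interior subgradients.

In this section the learner receives two numbers after round $t$. The first is $\lambda_t\in[0,1]$ such that $f_t$ is $\lambda_t$-weakly convex. The second is $S_t\ge0$ such that $F_t$ is $S_t$-strongly convex. By convention, $\lambda_t=1$ and $S_t=0$ assert nothing and are always allowed. We set $S_0=0$.

**Approximate Optimization Oracle.** We use the oracle of Suggala and Netrapalli (2020). The call $\mathcal O_{\alpha,\beta}(F,\sigma)$ returns a point of $\mathcal X$ that minimizes $F-\langle\sigma,\cdot\rangle$ up to an error of $\alpha+\beta\|\sigma\|_1$.

Both of our algorithms record a charge $b_t\in[0,2]$ after each round and use the scale
$$\rho_t=\text{the smallest power of two that is at least }1+\textstyle\sum_{s<t}b_s .\tag{2}$$
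For the first algorithm, the charge is based on
$$B_t(\rho)=\min\Big\{\frac{1+d\lambda_t}{\rho+S_{t-1}},\ \frac1\rho+\lambda_t\Big\}.$$

> **Algorithm 1: Centered FTPL.** Let $N=(dT)^2$. In round $t$:
> 1. Set $\rho=\rho_t$ and $\eta=d/\rho$, and take any $z_0\in\mathcal X$.
> 2. For $i=1,\dots,N+1$, draw $\sigma_i$ with density proportional to $e^{-\eta\|\sigma\|}$. Set $\hat x_i=\mathcal O_{\alpha,\beta}(F_{t-1},\sigma_i-\rho z_{i-1})$ and $z_i=(\hat x_1+\dots+\hat x_i)/i$.
> 3. Play $\hat x_{N+1}$ with probability $e^{-8\eta}$, and otherwise play $z_N$.
> 4. Observe $f_t$ and set $b_t=\min\{2,40B_t(\rho)\}$.

**Theorem 1 (Centered FTPL Regret).** *If $\alpha,\beta\le(dT)^{-6}$, then Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le C\inf_{\rho\ge1}\Big\{\rho+\sum_{t=1}^TB_t(\rho)\Big\}.$$
*In particular, $\mathbb E\,\mathrm{Reg}_T\le C\big(\sqrt T+\min\{\Lambda,\sqrt{d\Lambda}\}\big)$, where $\Lambda=\sum_t\lambda_t$.*

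**Proof Sketch.** Let $z$ be the mean of the perturbed leader. Expanding around $z$ writes $f_t$ as an affine function, plus a nonnegative convex remainder, minus a quadratic of size $O(\lambda_t)$. The shift $-\rho z$ stabilizes the mean, so the affine part costs $O(1/\rho)$, with no factor of $d$.

Next, adding a convex function to any objective can shrink the probability of a set of leaders by a factor of at most $e^{O(\eta)}$. The instability caused by the remainder is thus an $O(\eta)$ fraction of its expectation. The learner recovers this amount by occasionally playing $z$, where the remainder vanishes. Only $O(\eta\lambda_t)$ is left. Appendix A has the full proof. ∎

If $\lambda_t$ is announced before round $t$, the learner can always play $\hat x_{N+1}$ in rounds where $1/S_{t-1}<B_t(\rho)$. The same proof then replaces $B_t$ by $\min\{B_t,1/S_{t-1}\}$. Announcing $\lambda_t=1$ throughout gives a Euclidean version of the tradeoff of Charikar et al. (2026).

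### 3.1 Choosing $\rho_t$

Each algorithm is analyzed through a potential $W_\rho(F)$ that approximates $\min F$. The *gap* in round $t$ is
$$\delta_t=\mathbb Ef_t(x_t)-W_{\rho_t}(F_t)+W_{\rho_t}(F_{t-1}).$$

**Lemma 2 (Tuning).** *Suppose $|W_\rho(F)-\min F|\le C\rho$ for all $F$ and all $\rho\ge1$. Suppose also that $\delta_t\le b_t\le\bar B_t(\rho_t)$, where each $\bar B_t\ge0$ is non-increasing. Then rule (2) gives $\mathbb E\,\mathrm{Reg}_T\le C'\inf_{\rho\ge1}\{\rho+\sum_t\bar B_t(\rho)\}$.*

## 4 Follow the Denoised Leader

Suppose now that each loss has curvature $-1$ in one direction. Playing the mean can then cost a constant. We need points between the mean and a sample, and we obtain them by denoising a noisy sample.

Let $\tau=\log_2(2\min\{d,T\})$, $n=\lceil\log_2T\rceil$ and $k_j=2^j$. A *channel* is a tuple $M=(M_0,\dots,M_n)$ of symmetric matrices with $M_j\succeq k_jI$. On input $x$ it outputs independent observations $y_j\sim\mathcal N(x,M_j^{-1})$. For $x$ drawn from a distribution $p$ on $\mathcal X$, define
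$$m_j=\mathbb E[x\mid y_0,\dots,y_j],\qquad e_j=\mathbb E\|x-m_j\|^2,\qquad \Sigma_p=\mathbb E\,xx^\top,$$
and let $I_j$ be the mutual information between $x$ and $(y_0,\dots,y_j)$. Set $c_j=(i+1)^2$ if $j=i^3+1$ for an integer $i\ge0$, and $c_j=1$ otherwise. The regularizer and the potential are
$$H(p,M)=\sum_{j=0}^n\Big[\frac{I_j+\log\det(M_j/k_j)}{k_j}+k_j\operatorname{tr}(M_j^{-1}\Sigma_p)+c_je_j\Big],$$
$$W_\rho(F)=\max_M\min_p\ \{\mathbb E_pF-\kappa H(p,M)\},\qquad\kappa=\rho/\tau.\tag{3}$$

> **Algorithm 2: Follow the Denoised Leader.** Let $C_1\ge4$ be the universal constant fixed in Appendix B. In round $t$:
> 1. Let $(M,p)$ solve (3) for $F=F_{t-1}$ and $\rho=\rho_t$.
> 2. Let $J$ be the largest integer with $2^J\le\kappa/C_1$. If $J<2$, play any point.
> 3. Otherwise, draw $x\sim p$ and pass it through $M$. Independently draw $j\in\{0,\dots,J\}$ with probability proportional to $k_j$, and play $m_j$.
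> 4. Observe $f_t$ and set $b_t=\max\{\delta_t,0\}$.

Since $\kappa\le\rho_t\le4T$, we always have $J\le n$. The algorithm is told nothing about curvature.

**Theorem 3 (Dimension-free Regret).** *If each $f_t$ is $A_t$-convex, then Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le C\sqrt{\Big(T+\sum_{t=1}^T\operatorname{tr}A_t\Big)\log_2(2\min\{d,T\})}.$$

By online-to-batch conversion, $T$ i.i.d. losses with $\operatorname{tr}A_t\le\nu$ suffice for expected excess risk $O(\sqrt{(1+\nu)\log T/T})$ over the global minimum.

**Proof Sketch.** The points $m_0,m_1,\dots$ form a martingale. The term $I_j/k_j$ acts like exponential weights on the first $j$ observations, with learning rate $k_j/\kappa$. Level $j$ therefore costs $k_j/\kappa$ times a conditional variance of the loss. The terms $e_j$ take care of the affine part of the loss. The variance of the rest is bounded by a Jensen gap plus $u_j=\mathbb E\|x-m_j\|_A^2$. Playing $m_j$ with probability about $k_j/\kappa$ recovers the Jensen gap, which leaves $\kappa^{-1}\sum_jk_ju_j$.

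Every channel has $k_ju_j\le\operatorname{tr}A$, and this is where the trace replaces the dimension. Maximizing over $M$ forces the channel to be more precise in directions where $p$ is spread out. The whole sum $\sum_jk_ju_j$ is then $O(\operatorname{tr}A)$, which gives the sharp logarithm. Appendix B has the full proof. ∎

## 5 Lower Bound

In this section $\mathcal X$ is the unit ball. The minimax regret is taken over all randomized learners, with no limit on computation.

**Theorem 4 (Minimax Rates).** *The following hold for all $d,T\ge1$, with universal constants.*

1. *Fix $\lambda_1,\dots,\lambda_T\in[0,1]$ with sum $\Lambda$. If $f_t$ must be $\lambda_t$-weakly convex, the minimax regret is $\Theta(\sqrt T+\min\{\Lambda,\sqrt{d\Lambda}\})$.*
2. *Fix $1\le\nu\le\sqrt{\min\{d,T\}}$. If each $f_t$ must be $A_t$-convex for some $A_t$ with $\operatorname{tr}A_t\le\nu$, the minimax regret is $\Theta(\sqrt{\nu T\log(2\min\{d,T\})})$.*

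For a constant $\lambda$, part 1 and Theorem 1 give three regimes.

| Weak convexity | Minimax regret |
|---|---|
| $\lambda\le\max\{1/d,T^{-1/2}\}$ | $\sqrt T$ |
| $\max\{1/d,T^{-1/2}\}\le\lambda\le1$ | $\min\{\lambda T,\sqrt{\lambda dT}\}$ |
| $\lambda\ge1$, or no assumption | $\min\{T,\sqrt{dT}\}$ |

The hard losses place convex bumps on exponentially many disjoint regions, as in Feldman (2016). Each bump is subtracted with a small weight in every round and added with a large weight in rare rounds. For part 2, the regions are neighborhoods of subspaces, and a new game starts inside the winning subspace. This can be repeated logarithmically many times.

**Corollary 5 (Every Spectrum).** *Let $A$ have eigenvalues $1\ge\theta_1\ge\dots\ge\theta_d\ge0$, and put*
$$R=\sqrt T+\max_k\min\{\theta_kT,\sqrt{k\theta_kT}\}.$$
*The minimax regret for $A$-convex losses lies between $cR$ and $CR\log(2T)$.*

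The next result shows that Theorem 3 is not a consequence of some general rule for adding two learnable classes. Convex losses and Lipschitz ridge losses each have dimension-free regret $\tilde O(\sqrt T)$, but their sums do not.

**Corollary 6 (One Concave Kink).** *Consider losses $h_t(x)+\psi_t(\langle a_t,x\rangle)$, where $h_t$ is convex, $h_t$ and $\psi_t$ are $\frac12$-Lipschitz, and $\|a_t\|\le1$. The supremum over $d$ of the minimax regret lies between $cT^{2/3}$ and $CT^{2/3}\log^{1/3}(2T)$.*

The proofs are in Appendix C.

## 6 Conclusion

The dimension in non-convex regret bounds can be replaced by the trace of the negative curvature, and the resulting rate is sharp. Two computational questions remain open. Algorithm 2 optimizes over distributions, and we do not know whether an oracle-efficient learner can match it for general $A_t$. Algorithm 1 is oracle-efficient, but it makes $(dT)^2+1$ calls per round. The algorithm of Charikar et al. (2026) makes one call and tolerates a less accurate oracle.

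## A Proofs from Section 3

**Proof of Lemma 2.** Let $[s,s']$ be a maximal interval on which $\rho_t$ has a constant value $\rho$. The potential telescopes there, so the expected loss on the interval is at most
$$\sum_{t=s}^{s'}b_t+\min F_{s'}-\min F_{s-1}+2C\rho.$$
Summing over intervals gives $\mathbb E\,\mathrm{Reg}_T\le\sum_tb_t+4C\rho_T$, and $\rho_T\le2(1+\sum_tb_t)$.

Now fix any $\rho\ge1$. The rounds with $\rho_t<\rho$ form a prefix whose charges sum to at most $\rho+1$. Every other round has $b_t\le\bar B_t(\rho)$. ∎

For the rest of this appendix, fix $\rho\ge1$ and $\eta=d/\rho$. Let $\sigma$ have density $\gamma\propto e^{-\eta\|\sigma\|}$, so that $\mathbb E\sigma=0$ and $\mathbb E\|\sigma\|=\rho$. For continuous $G:\mathcal X\to\mathbb R$ put
$$G_\sigma=G-\langle\sigma,\cdot\rangle,\qquad x_G(\sigma)=\arg\min G_\sigma,\qquad U(G)=\mathbb E\min G_\sigma .$$
The minimizer is unique wherever the concave function $\sigma\mapsto\min G_\sigma$ is differentiable, hence almost everywhere. The functional $U$ is concave, and for continuous $h$,
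$$U(G+h)-U(G)\ge\mathbb E\,h(x_{G+h}).\tag{4}$$

**Lemma 7.** *If $r$ is convex and $K$-Lipschitz, then $\mathbb E\,\varphi(x_{G+r})\ge e^{-\eta K}\,\mathbb E\,\varphi(x_G)$ for every continuous $G$ and every continuous $\varphi\ge0$.*

*Proof.* First let $r$ be a maximum of finitely many affine functions with slopes $\|g_i\|\le K$. Let $i(x)$ be the first index attaining the maximum at $x$. Let $\Omega_i$ be the set of $\sigma$ such that $G_\sigma$ and $(G+r)_{\sigma+g_i}$ have unique minimizers and $i(x_G(\sigma))=i$. These sets partition $\mathbb R^d$ up to a null set.

For $\sigma\in\Omega_i$, the point $x_G(\sigma)$ minimizes both $G_\sigma$ and $r-\langle g_i,\cdot\rangle$. Hence $x_{G+r}(\sigma+g_i)=x_G(\sigma)$. It follows that $i(x_{G+r})=i$ on $\Omega_i+g_i$, so these translates are disjoint. Therefore
$$\mathbb E\,\varphi(x_{G+r})\ge\sum_i\int_{\Omega_i}\varphi(x_G(\sigma))\,\gamma(\sigma+g_i)\,d\sigma\ge e^{-\eta K}\,\mathbb E\,\varphi(x_G).$$
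A general $r$ is a uniform limit of such maxima. The minimizers converge wherever $x_{G+r}$ is unique, and bounded convergence applies. ∎

The next lemma is the analogue, for our noise, of the Gaussian stability bound behind Hazan's Theorem 14.2.

**Lemma 8.** *For every continuous $G$ and $K>0$,*
$$\mathbb E\max_{x}\big\{K\|x-x_G\|-G_\sigma(x)+G_\sigma(x_G)\big\}\le\tfrac\pi2\eta K^2.$$

*Proof.* The function $\Phi(\sigma)=-\min G_\sigma$ is convex and $1$-Lipschitz. Put $\Psi(v)=\Phi(\sigma+v)-\Phi(\sigma)-\langle v,x_G(\sigma)\rangle$, which is convex and nonnegative. The maximum in the statement equals $\max_{\|v\|=K}\Psi(v)$.

Let $Z\sim\mathcal N(0,\frac\pi2K^2I)$. If $\|v\|=K$, then $\mathbb E[Z\mid\langle Z,v\rangle>0]=v$, so $\Psi(v)\le2\mathbb E_Z\Psi(Z)$. The left side is thus at most $2\mathbb E[\Phi(\sigma+Z)-\Phi(\sigma)]$.

In law, $\sigma=\sqrt w\,\xi/\eta$ for independent $w\sim\chi^2_{d+1}$ and $\xi\sim\mathcal N(0,I)$. This follows from $\int_0^\infty w^{-1/2}e^{-s^2/(2w)-w/2}dw=\sqrt{2\pi}e^{-s}$. Hence $\sigma+Z$ has the law of $\sqrt{w/\eta^2+\pi K^2/2}\;\xi$, and
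$$\mathbb E[\Phi(\sigma+Z)-\Phi(\sigma)]\le\tfrac\pi4\eta K^2\;\mathbb E\|\xi\|\;\mathbb Ew^{-1/2}.$$
Finally, $\mathbb E\|\xi\|=\sqrt2\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)=1/\mathbb Ew^{-1/2}$. ∎

We now prove Theorem 1.

### Step 1: The potential and an idealized learner

Define
$$W_\rho(F)=\max_{z\in\mathbb R^d}\big\{U(F+\rho\langle z,\cdot\rangle)-\tfrac\rho2\|z\|^2\big\}.$$
Taking $z=0$ gives $W_\rho(F)\ge\min F-\rho$. Evaluating at a minimizer of $F$ gives $W_\rho(F)\le\min F+\rho/2$.

The first term in braces is concave in $z$, with gradient $\rho\mu(z)$, where $\mu(z)=\mathbb E\,x_F(\sigma-\rho z)$. So $\langle\mu(z)-\mu(z'),z-z'\rangle\le0$, and the maximizer satisfies $z=\mu(z)\in\mathcal X$.

Fix a round, and write $F,f,\lambda,S$ for $F_{t-1},f_t,\lambda_t,S_{t-1}$. Let $z$ be the maximizer, and put $G=F+\rho\langle z,\cdot\rangle$ and $a=e^{-8\eta}$. The idealized learner plays $x_G$ with probability $a$, and otherwise plays $z=\mathbb Ex_G$. Let $\delta$ be its gap and let $\Delta W=W_\rho(F+f)-W_\rho(F)$. Since $\Delta W\ge\min f$, we have $\delta\le2$.

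### Step 2: Weakly convex losses

Suppose $f$ is $\lambda$-weakly convex. With $g=g(z)$ and $h=\frac\lambda2\|\cdot-z\|^2$, write
$$f=f(z)+\langle g,\cdot-z\rangle+r-h .$$
The function $r$ is convex and $4$-Lipschitz, and it is nonnegative by (1). The function $h$ is convex and $2$-Lipschitz, with $0\le h\le2\lambda$ and $\mathbb Eh(x_G)\le\lambda/2$. Using the point $z-g/\rho$ in the definition of $W_\rho(F+f)$, and then the concavity of $U$ and (4), we get
$$\begin{aligned}\Delta W&\ge f(z)-\tfrac1{2\rho}+U(G+r-h)-U(G)\\&\ge f(z)-\tfrac1{2\rho}+\tfrac12U(G+2r)+\tfrac12U(G-2h)-U(G)\\&\ge f(z)-\tfrac1{2\rho}+\mathbb E\,r(x_{G+2r})-\mathbb E\,h(x_{G-2h}).\end{aligned}$$
Lemma 7 gives $\mathbb Er(x_{G+2r})\ge a\,\mathbb Er(x_G)$. Applied to $G-2h$ and $2h$, it also gives $a\,\mathbb Eh(x_{G-2h})\le\mathbb Eh(x_G)$. Hence $\mathbb Eh(x_{G-2h})\le\mathbb Eh(x_G)+2\lambda(1-a)$.

The learner's expected loss is $f(z)+a\,\mathbb Er(x_G)-a\,\mathbb Eh(x_G)$. The terms in $r$ cancel, leaving
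$$\delta\le\tfrac1{2\rho}+\tfrac52\lambda(1-a)\le\tfrac1{2\rho}+\tfrac52\lambda\min\{1,8d/\rho\}.$$

### Step 3: Arbitrary losses and positive curvature

Using $z$ itself in the definition of $W_\rho(F+f)$ gives
$$\delta\le\big[\mathbb Ef(x_G)-U(G+f)+U(G)\big]+(1-a)\big[f(z)-\mathbb Ef(x_G)\big].$$
The first bracket is at most $\frac\pi2\eta$, by Lemma 8 with $K=1$. The second is at most $\lambda\,\mathbb E\|x_G-z\|\le\lambda$. This follows from (1) if $\lambda<1$, and from Lipschitz continuity if $\lambda=1$. So $\delta\le10d/\rho$ for every loss.

If $S>0$, then $G_\sigma(x)\ge G_\sigma(x_G)+\frac S2\|x-x_G\|^2$, so the first bracket is at most $1/(2S)$. Moreover, $x_G$ is $(1/S)$-Lipschitz in $\sigma$, so $\mathbb E\|x_G-z\|\le2\rho/S$. Thus $\delta\le(\frac12+16d\lambda)/S$.

Together, Steps 1–3 give $\delta\le\min\{2,40B_t(\rho)\}$. Lemma 2 now proves the first bound of Theorem 1 for the idealized learner. The second bound follows by taking $\rho=\sqrt T$ or $\rho=\sqrt{T+d\Lambda}$.

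### Step 4: Sampling and oracle errors

Given $z_{i-1}$, the expected error of the $i$-th oracle call is at most $\bar\alpha=\alpha+2\beta\rho\sqrt d$. By Lemma 8, the expected distance from $\hat x_i$ to the exact minimizer is at most
$$\inf_{K>0}\big(\bar\alpha/K+\tfrac\pi2\eta K\big)=\sqrt{2\pi\eta\bar\alpha}\le5/N.$$
Let $Y_i=i(z_i-z)=Y_{i-1}+\hat x_i-z$. For $i\le N$ we have $\langle Y_{i-1},\mu(z_{i-1})-z\rangle\le0$ and $\|Y_{i-1}\|\le2N$. Hence $\mathbb E\|Y_i\|^2\le\mathbb E\|Y_{i-1}\|^2+24$, which gives $\mathbb E\|z_N-z\|\le5/\sqrt N$.

Given $z_N$, the laws of $\sigma-\rho z_N$ and $\sigma-\rho z$ are within total variation distance $d\|z_N-z\|$. So in each round, the expected loss of Algorithm 1 exceeds that of the idealized learner by at most $10d/\sqrt N+5/N\le15/T$. Both use the same scales $\rho_t$, so the theorem follows. ∎

## B Proofs from Section 4

We prove Theorem 3. Fix a round, and write $F,f,A,\rho$ for $F_{t-1},f_t,A_t,\rho_t$. Put $\nu=\operatorname{tr}A$ and $\mathcal J(p,M)=\mathbb E_pF-\kappa H(p,M)$. We will show that
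$$|W_\rho(F)-\min F|\le C\rho\qquad\text{and}\qquad\delta_t\le C(1+\nu)/\kappa.\tag{5}$$
Lemma 2, evaluated at $\rho=\sqrt{\tau(T+\sum_t\operatorname{tr}A_t)}$, then gives the theorem. As before, $\delta_t\le2$ always holds. This settles the second bound when $J<2$, so in proving it we assume $J\ge2$.

### Step 1: The potential is well defined and close to the minimum

Since $\mathcal X$ is compact, Bayes' formula and dominated convergence show that $H$ is jointly continuous, with the weak topology on $p$. So the inner minimum in (3) is attained and is continuous in $M$. Every term of $H$ is nonnegative, so this minimum is at most $\min F-\kappa\sum_jk_j^{-1}\log\det(M_j/k_j)$. Hence the outer maximum is attained and $W_\rho(F)\le\min F$.

For the lower bound, let $s_j=k_j/d$ and take $M_j=k_j(1+s_j)I$. The observations $y_0,\dots,y_j$ have total precision at most $2k_j(1+s_j)$. For every $p$, the Gaussian channel capacity bound gives
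$$I_j\le\tfrac d2\log(1+2s_j(1+s_j))\le d\log(1+2s_j).$$
In addition,
$$\log\det(M_j/k_j)=d\log(1+s_j),\qquad k_j\operatorname{tr}(M_j^{-1}\Sigma_p)\le\frac1{1+s_j},\qquad e_j\le\min\{1,1/s_j\}.$$
Because $\sum_{j\le l}c_j\le C(l+1)$ for all $l$, we obtain
$$H(p,M)\le C\sum_{j\le n}c_j\min\{1,s_j^{-1/2}\}\le C\tau.$$
This proves the first bound in (5).

### Step 2: A divergence inequality

From now on, $(M,p)$ is the algorithm's solution of (3), and $q$ is any distribution on $\mathcal X$. Let $P$ and $Q$ be the joint laws of $(x,y_0,\dots,y_n)$ when $x\sim p$ and $x\sim q$ respectively. Let $\mathcal G_j$ be the $\sigma$-field generated by $y_0,\dots,y_j$. We keep $m_j=\mathbb E_P[x\mid\mathcal G_j]$, viewed as a function of the observations, and put $m_j'=\mathbb E_Q[x\mid\mathcal G_j]$. Define
$$K_j=\mathrm{KL}(Q|_{\mathcal G_j}\,\|\,P|_{\mathcal G_j}),\qquad V_j=\mathbb E_Q\|m'_j-m_j\|^2,\qquad D(q)=\sum_{j=0}^n\Big(\frac{K_j}{k_j}+c_jV_j\Big).$$
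We claim that
$$\mathcal J(q,M)\ge\mathcal J(p,M)+\kappa D(q).\tag{6}$$
Indeed,
$$I_j(q)+K_j=\mathbb E_{x\sim q}\,\mathrm{KL}\big(\mathrm{law}(y_0,\dots,y_j\mid x)\,\|\,P|_{\mathcal G_j}\big),\qquad e_j(q)+V_j=\mathbb E_Q\|x-m_j\|^2 .$$
Both right sides are affine in $q$, so $\mathcal J(q,M)-\kappa D(q)$ is affine in $q$.

Consider $q_\varepsilon=(1-\varepsilon)p+\varepsilon q$. The likelihood ratio $L_j=dQ/dP$ on $\mathcal G_j$ is square integrable, since $\log L_j$ grows at most linearly in the observations. The value of $K_j$ at $q_\varepsilon$ is at most the $\chi^2$-divergence, which is at most $\varepsilon^2\mathbb E_PL_j^2$. The posterior mean under $q_\varepsilon$ is $m_j+\frac{\varepsilon L_j}{1-\varepsilon+\varepsilon L_j}(m'_j-m_j)$, so the value of $V_j$ is at most $4\varepsilon^2\mathbb E_PL_j^2/(1-\varepsilon)$. Thus $D(q_\varepsilon)=O(\varepsilon^2)$.

Since $p$ minimizes $\mathcal J(\cdot,M)$, the affine function above has nonnegative slope from $p$ toward $q$. This proves (6).

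Gaussian convolution is injective, so $D(q)>0$ for $q\ne p$. Hence $p$ is the unique minimizer. Keeping the same channel for $F+f$, we also get from (6) that
$$W_\rho(F+f)-W_\rho(F)\ge\inf_q\{\mathbb E_qf+\kappa D(q)\}.\tag{7}$$

### Step 3: The optimal channel adapts to $p$

Let $u_j=\mathbb E_P\|x-m_j\|_A^2$. We claim that
$$\sum_{j=0}^nk_ju_j\le12\nu.\tag{8}$$
Fix $j$ and $v\in\mathbb R^d$, and let $s=v^\top M_j^{-1}v$. Form $M^\varepsilon$ by adding $\varepsilon vv^\top$ to $M_j$. This is equivalent to observing, along with $y_j$, the scalar $\sqrt\varepsilon\langle v,x\rangle$ plus standard Gaussian noise. For any prior $q$, the effects are as follows.

- Each $I_l$ with $l\ge j$ grows by at most $\frac\varepsilon2\mathbb E\operatorname{Var}(\langle v,x\rangle\mid\mathcal G_l)\le\varepsilon s/2$. The other $I_l$ are unchanged.
- The $j$-th log-determinant grows by at most $\varepsilon s$.
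- No $e_l$ grows.

Using $\sum_{l\ge j}1/k_l\le2/k_j$ and the Sherman–Morrison formula, we get
$$H(q,M^\varepsilon)-H(q,M)\le\frac{2\varepsilon s}{k_j}-\frac{\varepsilon k_j}{1+\varepsilon s}\,v^\top M_j^{-1}\Sigma_qM_j^{-1}v .$$
Let $p_\varepsilon$ minimize $\mathcal J(\cdot,M^\varepsilon)$. Then $\mathcal J(p_\varepsilon,M^\varepsilon)\le\mathcal J(p,M)\le\mathcal J(p_\varepsilon,M)$, so the left side is nonnegative at $q=p_\varepsilon$. By compactness, continuity and uniqueness, $p_\varepsilon\to p$ as $\varepsilon\downarrow0$. Dividing by $\varepsilon$ and taking the limit, for every $v$, gives $k_j^2\Sigma_p\preceq2M_j$. Since also $M_j\succeq k_jI$,
$$M_j\succeq\tfrac13(k_j^2\Sigma_p+k_jI).$$

Let $\Pi_j$ project onto the eigenvectors of $\Sigma_p$ with eigenvalue above $1/k_j$. The error $x-\Pi_jy_j$ has second-moment matrix at most
$$E_j=(I-\Pi_j)\Sigma_p+3\Pi_j(k_j^2\Sigma_p+k_jI)^{-1}.$$
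The posterior mean does at least as well as this estimator, so $u_j\le\operatorname{tr}(AE_j)$. On an eigenvector of $\Sigma_p$ with eigenvalue $\theta$, the matrix $k_jE_j$ has eigenvalue at most $3\min\{k_j\theta,1/(k_j\theta)\}$. Summing two geometric series gives $\sum_jk_jE_j\preceq12I$, which proves (8).

### Step 4: Jensen gaps control remainders and gradient changes

In Steps 4 and 5 all expectations are under $P$, and $\mathbb E_j$ denotes conditioning on $\mathcal G_j$. For $j\le J$ define
$$g_j=g(m_j),\qquad r_j=f(m_J)-f(m_j)-\langle g_j,m_J-m_j\rangle,\qquad\Gamma_j=\mathbb E[f(m_J)-f(m_j)]+u_j.$$
Since $(m_j)$ is a martingale, $\Gamma_j=\mathbb Er_j+u_j$ and $\mathbb E\|m_J-m_j\|_A^2\le u_j$. By (1), $r_j\ge-\frac12\|m_J-m_j\|_A^2$. Also $|r_j|\le4$. Therefore
$$\Gamma_j\ge u_j/2\ge0,\qquad\mathbb E|r_j|\le\Gamma_j,\qquad\mathbb Er_j^2\le4\Gamma_j.\tag{9}$$
For $i\le j\le J$, two more uses of (1) give
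$$\begin{aligned}\langle g_j-g_i,m_J-m_j\rangle&=r_i-r_j-\big[f(m_j)-f(m_i)-\langle g_i,m_j-m_i\rangle\big]\\&\le|r_i|+\tfrac12\|m_J-m_j\|_A^2+\tfrac12\|m_j-m_i\|_A^2 .\end{aligned}$$
The left side has mean zero. The right side is nonnegative, with mean at most $\Gamma_i+u_i/2\le2\Gamma_i$. Hence
$$\mathbb E|\langle g_j-g_i,m_J-m_j\rangle|\le4\Gamma_i.\tag{10}$$

### Step 5: A martingale decomposition with small weighted variance

For $2\le j\le J$, let $\pi(j)$ be the largest perfect cube in $\{0,\dots,j-2\}$. Write
$$f(m_J)-\mathbb Ef(m_J)=\mathcal L+\sum_{j=1}^J\Delta_j,\qquad\mathcal L=\sum_{j=2}^J\langle g_{\pi(j)},m_j-m_{j-1}\rangle,\tag{11}$$
where $\Delta_1=\mathbb E_1f(m_J)-\mathbb Ef(m_J)$ and, for $j\ge2$,
$$\Delta_j=(\mathbb E_j-\mathbb E_{j-1})f(m_J)-\langle g_{\pi(j)},m_j-m_{j-1}\rangle.$$
Each $\Delta_j$ is $\mathcal G_j$-measurable, has mean zero, and satisfies $|\Delta_j|\le4$. We claim that
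$$\sum_{j=1}^Jk_j\,\mathbb E\Delta_j^2\le C_0\Big(1+\sum_{j<J}k_j\Gamma_j\Big)\tag{12}$$
for a universal constant $C_0$ that does not depend on $C_1$.

Fix $j\ge2$, and put $v=g_{j-2}-g_{\pi(j)}$ and $Z=\langle v,m_j-m_{j-1}\rangle$. Then
$$\Delta_j=Z+(\mathbb E_j-\mathbb E_{j-1})r_{j-2}.$$
By (9), the last term has second moment at most $4\Gamma_{j-2}$. To bound $Z$, we write it in two ways:
$$Z=(\mathbb E_j-\mathbb E_{j-1})\langle v,m_J-m_{j-2}\rangle=(\mathbb E_j-\mathbb E_{j-1})\langle v,x-y_{j-1}\rangle.$$
The first form and (10) give $\mathbb E|Z|\le8\Gamma_{\pi(j)}$. In the second form, $v$ is $\mathcal G_{j-2}$-measurable with $\|v\|\le2$. The vector $x-y_{j-1}$ is a centered Gaussian, independent of $\mathcal G_{j-2}$, with covariance at most $I/k_{j-1}$. So $\mathbb EZ^4\le C/k_j^2$.

Applying $Z^2\le\theta|Z|+Z^4/\theta^2$ with $\theta=k_j^{-1/3}$ yields
$$k_j\,\mathbb E\Delta_j^2\le C\big(k_{j-2}\Gamma_{j-2}+k_j^{2/3}\Gamma_{\pi(j)}+k_j^{-1/3}\big).$$
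If $\pi(j)=i^3$, then $j\le(i+1)^3+1$. Since $\frac23(i+1)^3-i^3$ is bounded above for $i\ge0$, we have $\sum_{j:\pi(j)=i^3}k_j^{2/3}\le Ck_{i^3}$. Summing over $j$ proves (12).

We now fix $C_1=\max\{4,2C_0\}$.

### Step 6: Changing the measure

For $j\le J$ we have $k_j|\Delta_j|/\kappa\le1$. The Donsker–Varadhan inequality, together with $e^s\le1+s+s^2$ for $|s|\le1$, gives
$$-\mathbb E_Q\Delta_j\le\frac\kappa{k_j}K_j+\frac{k_j}\kappa\,\mathbb E_P\Delta_j^2 .\tag{13}$$
Apply (1) at $m'_J$, and use $\mathbb E_Q\|x-m'_J\|_A^2\le\mathbb E_Q\|x-y_J\|_A^2\le\nu/k_J$. This gives
$$\mathbb E_qf\ge\mathbb E_Qf(m'_J)-\frac\nu{2k_J}\ge\mathbb E_Qf(m_J)-\sqrt{V_J}-\frac\nu{2k_J}.\tag{14}$$

The terms of $\mathcal L$ with $\pi(j)=i^3$, if there are any, telescope to $\langle g_{i^3},m_b-m_a\rangle$, where $a=i^3+1$ and $b=\min\{(i+1)^3+1,J\}$. Since $(m'_j)$ is a $Q$-martingale, $\mathbb E_Q\langle g_{i^3},m'_b-m'_a\rangle=0$. So this group of terms has $Q$-mean at least $-\sqrt{V_a}-\sqrt{V_b}$.

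Let $\mathcal I$ consist of $J$ and the indices $i^3+1<J$. Then $\sum_{j\in\mathcal I}1/c_j\le3$, and
$$\sqrt{V_J}-\mathbb E_Q\mathcal L\le\sum_{j\in\mathcal I}2\sqrt{V_j}\le\kappa\sum_{j\in\mathcal I}c_jV_j+\frac3\kappa.\tag{15}$$

### Step 7: Conclusion

Take $Q$-expectations in (11) and apply (12)–(15). We obtain
$$\mathbb E_Pf(m_J)\le\mathbb E_qf+\kappa D(q)+\frac{3+C_0}\kappa+\frac\nu{2k_J}+\frac{C_0}\kappa\sum_{j<J}k_j\Gamma_j .$$
The learner plays $m_j$ with probability $w_j=k_j/(2k_J-1)$. By the choice of $C_1$, we have $C_0k_j/\kappa\le w_j\le k_j/k_J$. Using $\Gamma_j\ge0$ and (8),
$$\frac{C_0}\kappa\sum_{j<J}k_j\Gamma_j\le\sum_{j\le J}w_j\Gamma_j\le\mathbb E_Pf(m_J)-\mathbb Ef(x_t)+\frac{12\nu}{k_J}.$$
The term $\mathbb E_Pf(m_J)$ cancels. Since $k_J>\kappa/(2C_1)$, for every $q$ we get
$$\mathbb Ef(x_t)\le\mathbb E_qf+\kappa D(q)+C(1+\nu)/\kappa .$$
By (7), this is the second bound in (5). ∎

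## C Proofs from Section 5

The upper bounds in Theorem 4 are Theorems 1 and 3. For the lower bounds, we draw the losses independently of the learner, in such a way that $\mathbb E[f_t(x)\mid f_1,\dots,f_{t-1}]\ge0$ for all $x$. Every learner then has expected regret at least $-\mathbb E\min F_T$. The losses $\pm x_1$, with random signs, give $c\sqrt T$ in all cases.

### Step 1: Many separated subspaces

Let $C_*=1600$. We claim that $\mathbb R^{C_*n}$ contains $n$-dimensional subspaces $V_\omega$, indexed by $\omega\in\{\pm1\}^n$, such that unit vectors from different subspaces have inner product at most $1/2$.

Take the ranges of independent $C_*n\times n$ standard Gaussian matrices. The singular values of an $m\times k$ standard Gaussian matrix, $m\ge k$, lie within $\sqrt k+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001). Apply this with $s=2\sqrt n$ to each concatenated pair of matrices. There are fewer than $4^n/2$ pairs. So with positive probability, all these singular values lie in $[0.9,1.1]\sqrt{C_*n}$. Polarization then bounds the inner products by $0.2/0.81<1/2$.

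### Step 2: One phase

Place these subspaces inside a given subspace $E\subseteq\mathbb R^d$ of dimension $C_*n$. Writing $\Pi$ for orthogonal projections, define
$$\phi_\omega(x)=\tfrac12\big(\|\Pi_{V_\omega}x\|-\tfrac78\big)_+^2 .$$
On the unit ball, $\phi_\omega$ is convex and $\frac18$-Lipschitz, and $\frac12\|\Pi_Ex\|^2-\phi_\omega$ is convex.

The sets $\{\|\Pi_{V_\omega}x\|\ge7/8\}$ are disjoint within the ball. Otherwise, unit vectors $u,u'$ from different subspaces would satisfy $7/4\le\langle u+u',x\rangle\le\sqrt3$. So $\frac12\|\Pi_Ex\|^2-\sum_\omega\phi_\omega$ is locally convex on the ball, and hence convex.

Given $\lambda_t\in[0,1]$ with sum $\Lambda$, independently draw $\xi_t\sim\mathrm{Bernoulli}(\lambda_t)$, a uniform sign $s_t$, and a uniform index $i_t\in\{1,\dots,n\}$. Set
$$f_t=\sum_\omega\big(\xi_t(1+s_t\omega_{i_t})-\lambda_t\big)\phi_\omega .$$
This loss has mean zero, is $1$-Lipschitz, and is $\lambda_t\Pi_E$-convex. At every unit vector of $V_\omega$, the total loss is
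$$\frac1{128}\Big(\sum_t(\xi_t-\lambda_t)+\sum_{i=1}^n\omega_iZ_i\Big),\qquad Z_i=\sum_{t:\,i_t=i}\xi_ts_t .$$
With $v=\Lambda/n$, we have $\mathbb EZ_i^2=v$ and $\mathbb EZ_i^4\le v+3v^2$. Hölder's inequality gives
$$\mathbb E|Z_i|\ge\frac v{\sqrt{1+3v}}\ge\tfrac12\min\{v,\sqrt v\}.$$
Call $V_\omega$ the *winner* if $\omega$ minimizes the total loss, with ties broken by a fixed rule. All unit vectors of the winner have the same total loss, whose expectation is at most
$$-\tfrac1{256}\min\{\Lambda,\sqrt{n\Lambda}\}.\tag{16}$$
Taking $n=\lfloor d/C_*\rfloor$ proves part 1 of Theorem 4 when $d\ge C_*$. For smaller $d$, the bound $c\sqrt T$ suffices.

### Step 3: Nesting the phases

Let $J=\lfloor\frac13\log_{C_*}(\min\{d,T\}/\nu)\rfloor$. If $J=0$, then $\nu$ and $\tau$ are bounded by universal constants, and $c\sqrt T$ suffices. Otherwise $J\ge c\tau$.

Put $d_j=C_*^{J-j+1}\lceil\nu\rceil$, so that $d_1\le d$. Let $E_1$ be any subspace of dimension $d_1$. In phase $j=1,\dots,J$, run Step 2 inside $E_j$ for $\lfloor T/J\rfloor$ rounds, with $n=d_{j+1}$ and $\lambda_t=\nu/d_j$. Let $E_{j+1}$ be the winner. Any remaining rounds have zero loss. Each matrix $\lambda_t\Pi_{E_j}$ has trace $\nu$.

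We have $d_j^2\le4\nu^2C_*^{2J}\le4\nu T/C_*^J\le\nu T/(2J)$. So in phase $j$,
$$\Lambda\ge\frac{\nu T}{2Jd_j}\ge d_j\ge n,$$
and (16) is at most $-c\sqrt{\nu T/J}$. A unit vector of $E_{J+1}$ lies in the winner of every phase. Hence $\mathbb E\min F_T\le-c\sqrt{\nu TJ}$, which proves part 2. ∎

### Proof of Corollary 5

For the lower bound, apply Step 2 inside the span of the top $k$ eigenvectors, with $\lambda_t=\theta_k$. Indices $k<C_*$ are covered by $c\sqrt T$.

For the upper bound, split $A=A'+A''$ spectrally, where $A''$ holds the eigenvalues that are at most $R/T$. If $\theta_k>R/T$, the definition of $R$ forces $\theta_k\le R^2/(kT)$, and so $k<R\le2T$. Thus $\operatorname{tr}A'\le(R^2/T)(1+\log2T)$.

The losses $f_t+\frac12\|\cdot\|_{A''}^2$ are $2$-Lipschitz and $A'$-convex. Using them in place of $f_t$ changes the regret by at most $R/2$. Theorem 3, applied after halving these losses, gives regret at most $CR\log(2T)$. ∎

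### Proof of Corollary 6

For the upper bound, replace $\psi_t$ by its moving average over windows of radius $\varepsilon\le1$. This changes the loss by at most $\varepsilon$ and makes it $\varepsilon^{-1}a_ta_t^\top$-convex. Theorem 3 gives regret $C\sqrt{T\log(2T)/\varepsilon}+2\varepsilon T$. Optimizing over $\varepsilon$ gives the claim.

For the lower bound, let $n=\lceil T^{2/3}\rceil$ and $d=C_*n$. By Hoeffding's inequality and a union bound, there are $2^n$ vectors $u_\omega\in\{\pm d^{-1/2}\}^d$ with pairwise inner products in $[-\frac12,\frac12]$. Define $\phi_\omega$ as in Step 2, with $V_\omega=\mathbb Ru_\omega$. Draw $\xi_t,s_t,i_t$ as there, with $\lambda_t=d^{-1/2}$, and draw an independent uniform coordinate $j_t\in\{1,\dots,d\}$. Set
$$3f_t(x)=\xi_t\Big(\frac{1+\|x\|^2}2+s_t\sum_\omega\omega_{i_t}\phi_\omega(x)\Big)-|x_{j_t}| .$$
The term in parentheses is convex and $\frac98$-Lipschitz, so $f_t$ has the required form. Moreover,
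$$3\,\mathbb Ef_t(x)=\frac{1+\|x\|^2}{2\sqrt d}-\frac{\|x\|_1}d\ge0,\qquad3f_t(u_\omega)=\xi_t-d^{-1/2}+\frac{\xi_ts_t\omega_{i_t}}{128}.$$
The calculation behind (16), with $\Lambda=T/\sqrt d\ge cn$, gives $\mathbb E\min F_T\le-cT^{2/3}$. ∎
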